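\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mate}{\mathrm{mate}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\topic}[1]{\medskip\noindent{\bf #1}}

\title{Stochastic $k$-Center for Arbitrary $k$: Factor $2+\e$ in Fixed Dimension\\ and Hardness Beyond $2$ in General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
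In the stochastic $k$-center problem we are given independent random points with explicit discrete distributions. We must place $k$ centers, anywhere in the underlying space, to minimize the expected maximum distance from a realized point to its nearest center. Huang and Li gave a PTAS when $k$ and the dimension are constants. When $k$ is part of the input, deterministic metric $k$-center has approximation threshold $2$. We ask whether uncertainty raises this threshold, and show that the answer depends on the dimension.

In $\R^d$ with the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, and in finite metrics of doubling dimension $d$, we give a deterministic $(2+\e)$-approximation for both the existential and the locational model. It opens at most $k$ centers and runs in time $f(\e,d)N^{O(1)}$ on inputs of length $N$. Unless P${}={}$NP, the factor $2$ is optimal for doubling metrics and already for the $\ell_1$ and $\ell_\infty$ planes. In general finite metrics, we prove that a $(2+c)$-approximation is NP-hard for a small absolute constant $c>0$. There the stochastic problem is strictly harder to approximate than the deterministic one.
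\end{abstract}

\section{Introduction}

Facilities often have to be placed before the demand is known. A basic question about such problems is how much of the approximability of the deterministic problem survives the uncertainty. We study this question for $k$-center. We begin with the models and the objective.

\topic{Stochastic Geometry Models:}
An instance $\calP$ consists of $n$ independent nodes in a metric space. Node $i$ appears at location $x$ with probability $p_{i,x}$, and is absent with probability $1-\sum_x p_{i,x}$. The nonzero $p_{i,x}$ are listed in the input as rational numbers. In the \emph{existential model} each node has one possible location. In the \emph{locational model} no node is ever absent. We write $P\sim\calP$ for the random set of occupied locations, and $N$ for the length of the input.

\topic{Stochastic $k$-Center:}
The centers are fixed first, and each realized point then uses the nearest one.

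\begin{definition}
Let $\K(P,F)=\max_{x\in P}\dist(x,F)$, with $\K(\emptyset,F)=0$, and let $\K(\calP,F)=\E_{P\sim\calP}[\K(P,F)]$. Given $\calP$ and an integer $k\ge1$, the stochastic $k$-center problem asks for a set $F$ of at most $k$ points that minimizes $\K(\calP,F)$. Every point of the space may serve as a center.
\end{definition}

\subsection{Previous Results and Our Contributions}

Munteanu, Sohler and Feldman~\cite{MSF} gave a PTAS for $k=1$ in fixed dimension. Huang and Li~\cite{HL} obtained one for every constant $k$, with running time $n^{O(\e^{-(2d+2)}dk^5)}$ in the existential model. Gelten, Monemizadeh, M\"uller and Munteanu~\cite{GMMM} recently achieved near-linear time in any Euclidean dimension, still with an exponential dependence on $k$.

For arbitrary $k$ there is no PTAS unless P${}={}$NP. Deterministic $k$-center has a $2$-approximation in every metric~\cite{Gon,HS}. Any smaller factor is NP-hard even in the $\ell_1$ and $\ell_\infty$ planes, and a factor of $1.82$ is NP-hard in the Euclidean plane~\cite{FG}. For the stochastic problem, Cormode and McGregor~\cite{CM} gave bicriteria algorithms, and Guha and Munagala~\cite{GM} gave a constant-factor approximation. The existential model with equal probabilities is a case of ordered $k$-median, for which Chakrabarty and Swamy~\cite{CS} obtained the factor $5+\e$. We know of no earlier polynomial-time algorithm that approaches the factor $2$ with $k$ centers, even in the plane, and of no earlier lower bound above $2$ for stochastic $k$-center.

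\topic{Fixed Dimension:}
By a \emph{$d$-dimensional space} we mean either $\R^d$ with the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, or an explicitly given finite metric of doubling dimension at most $d$. Throughout, $f$ denotes a computable function, which we do not try to optimize. The exponent in $N^{O(1)}$ is an absolute constant.

\begin{theorem}\label{thm:main}
For every $\e>0$, stochastic $k$-center in a $d$-dimensional space has a deterministic $(2+\e)$-approximation algorithm with running time $f(\e,d)N^{O(1)}$. Here $k$ is part of the input, and both uncertainty models are allowed.
\end{theorem}

By~\cite{FG}, the constant $2$ is optimal for $\ell_1$ and $\ell_\infty$ when $d\ge2$, unless P${}={}$NP. By Lemma~\ref{lm:disc} below, the same holds for finite metrics of bounded doubling dimension. We do not claim optimality for $\ell_2$.

We prove a sharper statement, which shows where the factor $2$ is lost. Let the \emph{bulk radius} $\rho_\e(F)$ be the least $\tau\ge0$ such that the expected number of nodes realized at distance more than $\tau$ from $F$ is at most $1/\e$.

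\begin{theorem}\label{thm:refined}
In the setting and time of Theorem~\ref{thm:main}, one can compute a set $F$ of at most $k$ centers such that, for every set $F^*$ of at most $k$ centers,
\[
\K(\calP,F)\le(1+\e)\;\E_{P\sim\calP}\bigl[\max\{\K(P,F^*),\,2\rho_\e(F^*)\}\bigr].
\]
\end{theorem}

Thus only the part of the cost that $F^*$ pays on almost every realization is doubled. If the expected number of realized nodes is at most $1/\e$, the bulk radius is zero and the ratio is $1+\e$ for every $k$. The method also gives a $(2+\e)$-approximation for $\ell$-centrum clustering in finite doubling metrics (Corollary~\ref{cor:hybrid}).

\topic{General Metrics:}
The assumption on the dimension cannot be removed.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that it is NP-hard to approximate stochastic $k$-center in finite metrics within a factor $2+c$. This holds in each of the two uncertainty models.
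\end{theorem}

Our constant $c$ is very small, and we do not determine the exact threshold. The point is the separation from $k$-center, and also from $k$-center with outliers, which still has a $2$-approximation~\cite{CGK}.

\topic{Our techniques:}
Let $r$ be the bulk radius of an optimal solution $F^*$. The points farther than $r$ from $F^*$ have bounded total mass and behave like a $k$-median instance. A truncation of this kind also underlies~\cite{GM}. The other points may have unbounded mass, so mistreating even a tiny fraction of them can affect nearly every realization.

We build on the $k$-median scheme of Cohen-Addad, Feldmann and Saulpic~\cite{CFS}. They compute a rough reference solution and a random hierarchical partition. Badly cut clients are moved to their reference centers, and badly cut reference centers are exchanged into the optimum. This bounds the damage on average, which is not enough for an expected maximum.

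Our main new ingredient is an exchange that \emph{never} leaves a point of the bulk farther than $2r$ from a center, apart from points whose entire cost can be charged to the $k$-median part. We choose the reference centers from a $2r$-separated set built in order of decreasing mass. A reference center within distance $r$ of $F^*$ then has a private optimal center, and can take over all bulk points of that center at radius $2r$. Whenever an optimal center is removed, we open the nearby reference centers of this kind. This repair needs no additional center and triggers no further repair.

The modified optimum can be approximated by dynamic programming on a tree. The expected maximum is not additive, and in the locational model one node may be spread over the whole tree. We hash the nodes to a constant number of colors, in the spirit of color coding~\cite{AYZ}. The objective is then approximated by a function of constantly many additive quantities.

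The lower bound combines independent set with maximum coverage. An algorithm that cannot find a large independent set must vacate about twice as many sites as the optimum does. The hardness of coverage prevents it from serving their clients cheaply.

\subsection{Other Related Work}

Krivo\v{s}ija and Munteanu~\cite{KM} treated the case $k=1$ in high dimension. Abbasi et al.~\cite{ABB} gave approximation schemes, exponential in $k$, for clustering under arbitrary monotone norms. The expected maximum is such a norm. Alipour and Jafari~\cite{AJ} studied the \emph{assigned} variant, a different problem in which each node is tied to a center before it is realized. Fomin et al.~\cite{FGISZ} introduced hybrid $k$-clustering, where only the excess of each distance over a given radius is charged. They gave a bicriteria scheme whose running time is exponential in a polynomial of $kd/\e$.

\section{Preliminaries}

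We write $z_+=\max\{z,0\}$, and $B(x,t)$ for the closed ball of radius $t$. A set is \emph{$\lambda$-separated} if its pairwise distances are at least $\lambda$. We use doubling dimension only through the packing bound, which subsets inherit: a $\lambda$-separated set inside a ball of radius $t\ge\lambda$ has $(2t/\lambda)^{O(d)}$ points.

\paragraph{Expected maxima}
The \emph{mass} of a location is $\mu(x)=\sum_i p_{i,x}$. For a function $g\ge0$ on the locations, let $\M(g)=\E[\max_{x\in P}g(x)]$, and put
\[
q_i(\tau)=\sum_{x:\,g(x)>\tau}p_{i,x},\qquad m(\tau)=\sum_iq_i(\tau),\qquad \pi(\tau)=1-\prod_i(1-q_i(\tau)).
\]
By independence, $\M(g)=\int_0^\infty\pi(\tau)\,d\tau$. In particular, $\K(\calP,F)$ can be evaluated in polynomial time when distances are rational. We also have
\begin{equation}\label{eq:mass}
\frac{m(\tau)}{1+m(\tau)}\le1-e^{-m(\tau)}\le\pi(\tau)\le m(\tau).
\end{equation}

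\paragraph{Candidate centers}
The next lemma is standard. Its proof is in Appendix~\ref{app:disc}.

\begin{lemma}\label{lm:disc}
Let $0<\e\le1/2$, and let $X\subset\R^d$ be the set of input locations. For each of the three norms, one can compute in time $f(\e,d)N^{O(1)}$ a finite set $V\supseteq X$ with the following property. For every $o\in\R^d$ there is $o'\in V$ with $\dist(x,o')\le(1+2\e)\dist(x,o)$ for all $x\in X$.
\end{lemma}

For $\ell_2$ we then replace the norm by a rational polyhedral norm within a factor $1+\e$. Each step changes the right side of Theorem~\ref{thm:refined} by a factor $1+O(\e)$. So from now on the space is a finite metric $V$ with rational distances.

\paragraph{Tree estimators}
The following definition describes what our dynamic program needs.

\begin{definition}
A \emph{tree estimator} for $V$ is a rooted tree, with at most two children per vertex and with leaf set $V$, together with the following data.
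\begin{enumerate}
\item Each vertex has an explicit list of labels, and an efficiently testable constraint on the labels of itself and its neighbors.
\item The label of a leaf says whether the leaf is a center. For every $F\subseteq V$, exactly one labeling satisfies all constraints and has center set $F$.
\item Each $x\in V$ has a leaf $\pos(x)$. From the label of this leaf one can efficiently compute a value $D_F(x)\in[\dist(x,F),\infty]$.
\end{enumerate}
Its \emph{size} is the total length of the label lists.
\end{definition}

A \emph{criterion} is a function $\Phi(F)=\sum_{x\in V}\phi_x(D_F(x))$, where each $\phi_x$ is efficiently computable and takes values in $[0,\infty]$. The next lemma is proved in Appendix~\ref{app:dp}.

\begin{lemma}\label{lm:dp}
Given a tree estimator of size $S$, criteria $\Phi_1,\dots,\Phi_b$ and $\beta\in(0,1)$, one can compute in time $f(b,\beta)(SN)^{O(1)}$ a list of sets of at most $k$ centers with the following property. For every $F'$ with $|F'|\le k$, the list contains a set $F$ such that $\Phi_i(F)\le\Phi_i(F')+\beta$ for all $i$ with $\Phi_i(F')\le10$.
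\end{lemma}

\section{Stochastic $k$-Center in Fixed Dimension}

We first show that a few tree estimators suffice to represent a good solution. We then show how to minimize the expected maximum over one estimator.

\subsection{Reduction to tree estimators}

This subsection uses only the masses $\mu$, and not the joint distribution of the nodes.

\begin{lemma}[main lemma]\label{lm:main}
Let $V$ have doubling dimension $d$ and more than $k$ points. Let $\mu\ge0$, $r>0$ and $\eta\in(0,1)$ be given, and suppose that every ball of radius $3r$ contains at most $\kappa$ points. In time $f(\eta,\kappa,d)N^{O(1)}$ one can construct a family of tree estimators with the following property. For any $F^*\subseteq V$ with $1\le|F^*|\le k$, put
\[
\delta(x)=\dist(x,F^*),\qquad W=\sum_{x:\,\delta(x)>r}\mu(x)\delta(x).
\]
Then some estimator in the family and some $F'\subseteq V$ with $|F'|\le k$ satisfy
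\[
\sum_{x\in V}\mu(x)\Bigl(D_{F'}(x)-\max\{\delta(x),(2+\eta)r\}\Bigr)_+\le\eta W .
\]
\end{lemma}

The error $\eta W$ does not depend on the mass within distance $r$ of $F^*$. Adding centers to $F^*$ can only decrease $\delta$ and $W$, so we assume $|F^*|=k$. Let $o(x)$ be a point of $F^*$ nearest to $x$.

\topic{Step 1: A separated reference solution}

Scan $V$ in order of nonincreasing mass. Put a point into $H$ if its distance to every point already in $H$ exceeds $2r$. Scans in order of weight are familiar from weighted $k$-center~\cite{Ple}. For every $x\in V$ we can then fix $h(x)\in H$ with
\[
\dist(x,h(x))\le2r\qquad\text{and}\qquad\mu(h(x))\ge\mu(x),
\]
taking $h(x)=x$ for $x\in H$. Each $c\in H$ equals $h(x)$ for at most $\kappa$ points $x$.

Consider the $k$-median instance whose clients and candidate centers are $H$, with weights $\mu$. Compute a $6$-approximate solution $A\subseteq H$ with $1\le|A|\le k$ in polynomial time~\cite{AGK}. Let $a(x)$ be a point of $A$ nearest to $h(x)$, and let $t(x)=\dist(x,a(x))$. None of this depends on $F^*$.

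\begin{definition}
A point $c\in A$ is \emph{safe} if $\delta(c)\le r$. A point $x\in V$ is \emph{protected} if $\delta(x)\le r$ and $h(x)$ is a safe point of $A$. All other points of $V$ are \emph{cheap}.
\end{definition}

For a protected point we have $a(x)=h(x)$ and $t(x)\le2r$.

\begin{lemma}\label{lm:cheap}
$\sum_{x\text{ cheap}}\mu(x)\bigl(\delta(x)+t(x)\bigr)\le37\kappa W$.
\end{lemma}

\begin{proof}
Replace each center of $F^*$ by a nearest point of $H$. Every $c\in H$ is then within $2\delta(c)$ of a new center. If $\delta(c)\le r$, that center is $c$ itself, since distinct points of $H$ are more than $2r$ apart. Hence the $k$-median optimum is at most $2W$, and
\[
\sum_{c\in H}\mu(c)\dist(c,A)\le12W.
\]
We first bound the sum of $\mu(x)(r+t(x))$ over the cheap points. Write $c=h(x)$, and recall that $\mu(x)\le\mu(c)$. There are three kinds of cheap points.
\begin{enumerate}
\item If $c\notin A$, then $\dist(c,A)>2r$, so $r+t(x)\le3r+\dist(c,A)\le\frac52\dist(c,A)$. These points contribute at most $30\kappa W$.
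\item If $c\in A$ is not safe, then $r+t(x)\le3r<3\delta(c)$. These points contribute at most $3\kappa W$.
\item If $c$ is safe, then $\delta(x)>r$, so $r+t(x)<3\delta(x)$. These points contribute at most $3W$.
\end{enumerate}
Replacing $r$ by $\delta(x)$ in the sum adds at most $W$.
\end{proof}

\topic{Step 2: Exchanging centers}

We show that a sparse random subset of $A$ can be forced into $F^*$ while all protected points stay covered at radius $2r$.

\begin{lemma}\label{lm:exchange}
Let $R\subseteq A$ be a random set with $\Pr[c\in R]\le p$ for every $c\in A$. Using additional randomness, one can define a set $F'\supseteq R$ with $|F'|\le k$ such that:
\begin{enumerate}
\item[E1.] always, $\dist(x,F')\le3\delta(x)+2t(x)$ for every $x\in V$;
\item[E2.] always, $\dist(x,F')\le2r$ for every protected $x$;
\item[E3.] $\Pr[o\notin F']\le(\kappa+1)p$ for every $o\in F^*$.
\end{enumerate}
\end{lemma}

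\begin{proof}
Map every $o\in F^*$ to a nearest point of $A$. Call $c\in A$ \emph{matched} if some center is mapped to it, and let $\mate(c)$ be the closest such center. Distinct points have distinct mates. Call the remaining centers of $F^*$ \emph{spare}. Since $|A|\le|F^*|$, there are at least as many spare centers as unmatched points of $A$.

If $c$ is safe, then $o(c)$ is within $r$ of $c$, and hence farther than $r$ from the rest of $A$. Therefore
\begin{equation}\label{eq:safe}
\text{every safe $c$ is matched, and }\dist(c,\mate(c))\le r.
\end{equation}
Given $R$, choose a uniformly random set $Z$ of spare centers whose size is the number of unmatched points in $R$. For $R'\subseteq A$, let $\mate(R')$ be the set of mates of its matched points. Define
\[
Y=Z\cup\mate(R),\qquad R^+=R\cup\{c\in A: c\text{ is safe and }\dist(c,Y)\le3r\},
\]
\[
F'=\bigl(F^*\setminus(Z\cup\mate(R^+))\bigr)\cup R^+.
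\]
All points of $R^+\setminus R$ are matched by \eqref{eq:safe}. So exactly $|R^+|$ centers are removed, and $|F'|\le k$.

For E1, let $o=o(x)$ be mapped to $c$. Either $c$ or $\mate(c)$ is in $F'$, and $\dist(c,\mate(c))\le\dist(c,o)$. Thus $\dist(o,F')\le2\dist(o,A)\le2(\delta(x)+t(x))$.

For E2, we may assume $o(x)\notin F'$. If $o(x)\in Y$, then the safe point $h(x)$ is within $3r$ of $Y$. So $h(x)\in F'$, and it is within $2r$ of $x$. Otherwise $o(x)=\mate(c)$ for some $c\in R^+\setminus R$. This $c$ is safe, and \eqref{eq:safe} gives $\dist(x,c)\le2r$.

For E3, we first note that $\Pr[o\in Y]\le p$ for every $o\in F^*$. This is clear for a mate. For a spare center it holds because $\E|Z|$ is at most $p$ times the number of spare centers. A center outside $Y$ is removed only if it is $\mate(c)$ and $Y$ meets $B(c,3r)$. This has probability at most $\kappa p$.
\end{proof}

\topic{Step 3: Constructing the estimators}

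We use a variant of the usual random hierarchy with portals~\cite{ARR,CKR,Tal}. Let $\Lambda\ge100$ be an integer, to be fixed in Step 4. Let $\lambda_0$ be the minimum distance in $V$, and put $\lambda_j=\lambda_0\Lambda^j$ for all integers $j$. Let $J\ge1$ be least such that $\lambda_J$ exceeds the diameter of $V$. For $1\le j\le J$, fix a maximal $\lambda_j$-separated set $V_j\subseteq V$ and an order on it.

There is one hierarchy for each \emph{shift} $s\in\{1,\dots,\Lambda\}$. The level-$0$ cells are the singletons, and each is its own \emph{pivot}. For $j\ge1$, send each level-$(j-1)$ cell to the first $y\in V_j$ within distance $\lambda_j+s\lambda_{j-1}$ of its pivot. The cells sent to the same $y$ are merged into a level-$j$ cell with pivot $y$. Level $J$ has a single cell. All points of a level-$j$ cell, and all pivots of its descendants, are within $2\lambda_j+2\lambda_{j-1}+\dots\le3\lambda_j$ of its pivot.

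For $t>0$, let $j(t)$ be the integer with $\lambda_{j(t)-2}<t\le\lambda_{j(t)-1}$. Call $B(x,t)$ \emph{broken} if $1\le j(t)\le J$ and the ball meets two cells of level $j(t)$. A ball of radius $0$ is never broken.

\begin{lemma}\label{lm:broken}
For a uniformly random shift, any fixed ball is broken with probability at most $\theta=2^{O(d)}/\Lambda$.
\end{lemma}

\begin{proof}
Suppose that $B(x,t)$ is broken, and let $j=j(t)$. Two level-$(j-1)$ cells that meet the ball are sent to different points of $V_j$. Let $y$ be the earlier of these points. Exactly one of the two pivots is within $\lambda_j+s\lambda_{j-1}$ of $y$, and both are within $4\lambda_{j-1}$ of $x$. Hence
\[
|\dist(x,y)-\lambda_j-s\lambda_{j-1}|\le4\lambda_{j-1}.
\]
This forces $y\in B(x,3\lambda_j)$, which leaves $2^{O(d)}$ choices for $y$. Each choice allows at most $9$ values of $s$.
\end{proof}

The \emph{portals} $\Pi(Q)$ of a level-$j$ cell $Q$ are the pivots of its subcells of level $\max\{j-3,0\}$. There are $\Lambda^{O(d)}$ of them, and they are pairwise within $6\lambda_j$. Make the tree of cells binary by inserting auxiliary vertices between each cell and its children. These vertices inherit the level and the portals of the cell.

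Let $\Gamma_j$ consist of $\infty$ and of all numbers $a2^b\lambda_{j-3}\le\lambda_{J+1}$ with integers $0\le a\le2\Lambda J$ and $b\ge0$. Write $\lceil z\rceil_j$ for the least element of $\Gamma_j$ that is at least $z$. Then
\begin{equation}\label{eq:round}
z\le\lceil z\rceil_j\le\Bigl(1+\frac1{\Lambda J}\Bigr)z+\lambda_{j-3}\qquad\text{for }0\le z\le\lambda_{J+1}/2.
\end{equation}
Given $F\subseteq V$, label each level-$j$ vertex $Q$ with two functions $\inn_Q,\out_Q:\Pi(Q)\to\Gamma_j$. At a leaf $x$, the value $\inn_x(x)$ is $0$ if $x\in F$ and $\infty$ otherwise. At the root, $\out=\inn$. All other values are given by
\begin{align*}
\inn_Q(z)&=\Bigl\lceil\min_{Q'\text{ child of }Q}\ \min_{z'\in\Pi(Q')}\bigl(\dist(z,z')+\inn_{Q'}(z')\bigr)\Bigr\rceil_j,\\
\out_Q(z)&=\min\Bigl\{\inn_Q(z),\ \Bigl\lceil\min_{z'\in\Pi(Q^\uparrow)}\bigl(\dist(z,z')+\out_{Q^\uparrow}(z')\bigr)\Bigr\rceil_j\Bigr\},
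\end{align*}
where $Q^\uparrow$ is the parent of $Q$. These equations are the constraints of the estimator. By induction, both values at a portal $z$ are at least $\dist(z,F)$.

Each of the two functions is identically $\infty$ or is the rounding of a $1$-Lipschitz function on $\Pi(Q)$. Its values therefore lie among $6\Lambda^3+2$ consecutive elements of $\Gamma_j$. We take all pairs of such functions as the label list of $Q$. The list has at most $f(\Lambda,d)|\Gamma_j|^2$ entries. Since $J=N^{O(1)}$, the total size is $f(\Lambda,d)N^{O(1)}$.

\begin{lemma}\label{lm:portal}
If an unbroken ball of radius $t$ contains $x$ and a center $o\in F$, then $\out_x(x)\le\dist(x,o)+22t/\Lambda$.
\end{lemma}

\begin{proof}
We may assume $x\ne o$, so $t\ge\lambda_0$ and $j(t)\ge1$. Let $j=\min\{j(t),J\}$. Then $x$ and $o$ lie in one level-$j$ cell, and $\lambda_{j-3}<t/\Lambda$. Walk from the leaf $o$ up to this cell and then down to the leaf $x$. At level $i$ on the way up, and at all vertices of level $j$, use the pivot of the level-$\max\{i-3,0\}$ cell containing $o$. At the lower levels on the way down, use the corresponding pivot for $x$. The portal used at level $i$ is within $3\lambda_{i-3}$ of $o$ or of $x$, respectively.

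A step within one level keeps the portal and causes no rounding. There are $2j$ other steps. Their total length is at most $\dist(x,o)+12\sum_{i\le j}\lambda_{i-3}$, and their additive errors in \eqref{eq:round} sum to at most $2\sum_{i\le j}\lambda_{i-3}$. Hence
\[
\out_x(x)\le\Bigl(1+\frac1{\Lambda J}\Bigr)^{2J}\bigl(\dist(x,o)+15\lambda_{j-3}\bigr)\le\Bigl(1+\frac3\Lambda\Bigr)\Bigl(\dist(x,o)+\frac{15t}\Lambda\Bigr).
\]
The middle expression is below $\lambda_{J+1}/2$, so \eqref{eq:round} applies along the whole walk. The claim follows from $\dist(x,o)\le2t$.
\end{proof}

Following~\cite{CFS}, we relocate the points that the hierarchy treats badly. Call $x$ \emph{moved} if $B(x,8t(x))$ is broken. Put $\pos(x)=a(x)$ if $x$ is moved, and $\pos(x)=x$ otherwise. Finally, let
\[
D_F(x)=\dist(x,\pos(x))+\out_{\pos(x)}(\pos(x))\ \ge\ \dist(x,F).
\]
This defines one tree estimator for each of the $\Lambda$ shifts.

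\topic{Step 4: Proof of Lemma~\ref{lm:main}}

Choose the shift uniformly at random. Let $R$ consist of those $c\in A$ for which $B(c,9\delta(c))$ is broken or $c=h(x)$ for some moved $x$. By Lemma~\ref{lm:broken}, $\Pr[c\in R]\le(\kappa+1)\theta$. Let $F'$ be the set given by Lemma~\ref{lm:exchange}. Write $w(x)=\delta(x)+t(x)$. We claim that always
\begin{equation}\label{eq:est}
D_{F'}(x)\le\dist(x,\pos(x))+\dist(\pos(x),F')+200\,w(x)/\Lambda .
\end{equation}
By Lemma~\ref{lm:portal}, it suffices to find an unbroken ball of radius at most $9w(x)$ that contains $\pos(x)$ and its nearest center in $F'$. Let $c=a(x)$. Note that $\delta(c)\le w(x)$ and $t(c)=0$.
\begin{enumerate}
\item Suppose that $x$ is moved. If $c\in R$, use $B(c,0)$. Otherwise $B(c,9\delta(c))$ is unbroken, and $\dist(c,F')\le3\delta(c)$ by E1.
\item Suppose that $x$ is not moved, and that $c\in R$ or $\delta(x)\le2t(x)$. Then $\dist(x,F')\le8t(x)$, by $R\subseteq F'$ or by E1. Use $B(x,8t(x))$.
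\item In the remaining case, $x$ is not moved, $c\notin R$ and $\delta(x)>2t(x)$. Then $\delta(c)\ge\delta(x)/2$. By E1, both $x$ and its nearest center are within $3\delta(x)+3t(x)\le9\delta(c)$ of $c$. Use $B(c,9\delta(c))$.
\end{enumerate}
This proves \eqref{eq:est}.

Let $x$ be protected, so that $w(x)\le3r$. If $x$ is moved, then $a(x)=h(x)\in R$, and $D_{F'}(x)=t(x)\le2r$. If $x$ is not moved, then E2 and \eqref{eq:est} give $D_{F'}(x)\le2r+600r/\Lambda$. So for $\Lambda\ge600/\eta$, protected points never contribute to the sum in Lemma~\ref{lm:main}.

Let $x$ be cheap. By E1, the first two terms on the right of \eqref{eq:est} always sum to at most $4w(x)$. They sum to at most $\delta(x)$ unless $x$ is moved or $o(x)\notin F'$. By E3, this exception has probability at most $\theta+(\kappa+1)^2\theta\le5\kappa^2\theta$. Lemma~\ref{lm:cheap} now gives
\[
\E\sum_{x\text{ cheap}}\mu(x)\bigl(D_{F'}(x)-\delta(x)\bigr)_+\le\Bigl(20\kappa^2\theta+\frac{200}\Lambda\Bigr)37\kappa W .
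\]
This is at most $\eta W$ for a suitable $\Lambda=2^{O(d)}\kappa^3/\eta$. Some outcome of the shift and of $F'$ achieves this bound. \qed

\subsection{Minimizing the expected maximum}

From now on we assume that $1/\e$ is an integer and that $\e\le1/10$.

\begin{lemma}\label{lm:color}
Given a tree estimator of size $S$, one can compute in time $f(\e)(SN)^{O(1)}$ a list of sets of at most $k$ centers with the following property. If $|F'|\le k$ and $\M(D_{F'})\le5$, then some $F$ in the list satisfies $\K(\calP,F)\le\M(D_{F'})+17\e$.
\end{lemma}

\begin{proof}
Let $T=5/\e$ and $C=\e^{-6}$, and let $\mathcal T=\{0,\e,2\e,\dots,T-\e\}$. Fix a coloring $\chi:[n]\to[C]$. For a function $g\ge0$, define
\[
m_c(\tau)=\sum_{i:\,\chi(i)=c}q_i(\tau),\qquad\hat\pi(\tau)=1-\prod_{c\in[C]}(1-m_c(\tau))_+,
\]
\[
\widehat\M(g)=\e\sum_{\tau\in\mathcal T}\hat\pi(\tau)+\sum_x\mu(x)(g(x)-T)_+ .
\]
Apply the first two Bonferroni inequalities within each color. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors, so
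\begin{equation}\label{eq:bonf}
0\le\hat\pi(\tau)-\pi(\tau)\le\sum_{i<i':\,\chi(i)=\chi(i')}q_i(\tau)q_{i'}(\tau).
\end{equation}
The function $\pi$ is nonincreasing, and the last sum in $\widehat\M(g)$ equals $\int_T^\infty m\ge\int_T^\infty\pi$. Hence $\widehat\M(g)\ge\M(g)$ for every $g$ and every $\chi$.

We now show that this upper bound is nearly tight for $g=D_{F'}$ and some $\chi$. Draw $\chi$ from a universal hash family of size $O((n+C)^2)$, so that any two nodes collide with probability at most $1/C$~\cite{CW}. If $m(\tau)\ge\e^{-2}$, then $\pi(\tau)\ge1-\e^2$ by \eqref{eq:mass}. Otherwise the right side of \eqref{eq:bonf} has expectation at most $\e^{-4}/C$. In both cases $\E_\chi[\hat\pi(\tau)-\pi(\tau)]\le\e^2$. So some $\chi$ in the family satisfies
\[
\e\sum_{\tau\in\mathcal T}\hat\pi(\tau)\le T\e^2+\e\sum_{\tau\in\mathcal T}\pi(\tau)\le6\e+\int_0^T\pi .
\]
For $\tau\ge T$, Markov's inequality gives $\pi(\tau)\le\e$, and then \eqref{eq:mass} gives $m(\tau)\le(1+2\e)\pi(\tau)$. Thus $\int_T^\infty m\le\int_T^\infty\pi+10\e$, and $\widehat\M(D_{F'})\le\M(D_{F'})+16\e$.

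For $g=D_F$, each $m_c(\tau)$ with $\tau\in\mathcal T$ is a criterion, and so is the last sum in $\widehat\M$. For every $\chi$ in the family, apply Lemma~\ref{lm:dp} to these criteria with $\beta=\e/(TC+1)$, and return the union of the lists. Consider the set $F$ that the lemma provides for $F'$ under the good coloring. The last sum is at most $10$ for $F'$, so it grows by at most $\beta$. Each factor $(1-m_c(\tau))_+$ falls by at most $\beta$; if $m_c(\tau)>10$ for $F'$, this holds because the factor was already zero. Therefore
\[
\K(\calP,F)\le\M(D_F)\le\widehat\M(D_F)\le\widehat\M(D_{F'})+(TC+1)\beta\le\M(D_{F'})+17\e.\qedhere
\]
\end{proof}

\topic{The approximation algorithm.}
Fix $F^*$ and write $\rho=\rho_\e(F^*)$. Let $m$ and $\pi$ now refer to $g=\dist(\cdot,F^*)$. For $0\le\tau<\rho$ we have $m(\tau)>1/\e$, so $\pi(\tau)\ge1-\e$ by \eqref{eq:mass}. Consequently
\begin{equation}\label{eq:bulk}
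\Pr[\K(P,F^*)<\rho]\le\e\qquad\text{and}\qquad\rho\le\K(\calP,F^*)/(1-\e).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
If at most $k$ locations have positive mass, we open them all. Otherwise $\K(\calP,F^*)$ lies between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. The algorithm tries every value of the two guesses below, collects all resulting sets, and returns the one of least true cost. The collection does not depend on $F^*$, so it suffices to analyze the guesses that are correct for a given $F^*$.

Guess a power of two, and rescale the metric so that $1/2<\K(\calP,F^*)\le1$. Replace $V$ by a maximal $\e$-separated subset. Move all locations, and the centers of $F^*$, to nearest points of this subset. This increases every $\K(P,F^*)$, and also $\rho$, by at most $2\e$. Undoing the move later increases the cost of our solution by at most $\e$. If at most $k$ points remain, we open them all. Otherwise we continue with the new instance.

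Guess the least positive multiple $r$ of $\e$ with $r\ge\rho$. Then $r\le\rho+\e\le3/2$ by \eqref{eq:bulk}. So every ball of radius $3r$ has at most $\kappa=\e^{-O(d)}$ points. For $\tau\ge r$ we have $m(\tau)\le1/\e$, and \eqref{eq:mass} gives $m(\tau)\le(1+1/\e)\pi(\tau)$. Hence
\[
W=r\,m(r)+\int_r^\infty m\le\Bigl(1+\frac1\e\Bigr)\Bigl(r\,\pi(r)+\int_r^\infty\pi\Bigr)\le\Bigl(1+\frac1\e\Bigr)\K(\calP,F^*)\le\frac2\e .
\]
Apply Lemma~\ref{lm:main} with $\eta=\e^2$. In any realization, the maximum of $D_{F'}$ exceeds $\max\{\K(P,F^*),(2+\eta)r\}$ by at most the sum of the excesses of the realized nodes. Taking expectations,
\[
\M(D_{F'})\le\E\bigl[\max\{\K(P,F^*),(2+\e^2)r\}\bigr]+2\e\le\E\bigl[\max\{\K(P,F^*),2\rho\}\bigr]+5\e .
\]
The middle expression is less than $5$. We run Lemma~\ref{lm:color} on every estimator of the family. In terms of the rescaled original instance, one of the resulting sets has cost at most $\E[\max\{\K(P,F^*),2\rho\}]+O(\e)$.

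This expectation exceeds $1/2$, so the error is a factor $1+O(\e)$. Finally we divide $\e$ by a constant, which can only decrease $\rho_\e(F^*)$. All steps are deterministic and take time $f(\e,d)N^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:bulk},
\[
\E\bigl[\max\{\K(P,F^*),2\rho\}\bigr]\le2\K(\calP,F^*)+2\e\rho\le(2+3\e)\K(\calP,F^*).
\]
Apply Theorem~\ref{thm:refined} to an optimal $F^*$ and rescale $\e$.
\end{proof}

\topic{Two deterministic objectives.}
For clients $X\subseteq V$, the hybrid objective of~\cite{FGISZ} is $\cost_r(F)=\sum_{x\in X}(\dist(x,F)-r)_+$. The $\ell$-centrum objective is the sum of the $\ell$ largest distances $\dist(x,F)$, $x\in X$.

\begin{corollary}\label{cor:hybrid}
Let $V$ be a finite metric of doubling dimension $d$ in which every point may be a center. Each of the following can be computed, with at most $k$ centers, in time $f(\e,d)N^{O(1)}$:
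\begin{enumerate}
\item for given $r>0$, a set $F$ with $\cost_{(2+\e)r}(F)\le(1+\e)\min_{|F^*|\le k}\cost_r(F^*)$;
\item a $(2+\e)$-approximation for the $\ell$-centrum objective.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, use~\cite{Gon} if the optimum is zero. Otherwise guess a scaling that puts the optimum in $(1/2,1]$. Move the clients and $F^*$ to a maximal $\e r$-separated subset, let $\mu$ count clients, and put $r'=(1+3\e)r$. A client whose distance to $F^*$ was $\delta$ now has distance $\delta'\le\delta+2\e r$. If $\delta'>r'$, then $\delta-r>\e r$, so $\delta'\le(3+1/\e)(\delta-r)$. Thus $W\le(3+1/\e)\cost_r(F^*)$ at radius $r'$. Lemma~\ref{lm:main} with $\eta=\e^2$ gives
\[
\sum_x\mu(x)\bigl(D_{F'}(x)-(2+\e^2)r'\bigr)_+\le(1+2\e)\cost_r(F^*).
\]
Apply Lemma~\ref{lm:dp} to this criterion with $\beta=\e$. Undoing the move adds $\e r$ to the radius, and rescaling $\e$ finishes the first part.

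The $\ell$-centrum objective equals $\min_{r\ge0}(\ell r+\cost_r(F))$, and the minimum is attained at a distance of the metric. We apply the first part to every positive distance $r$. In place of $r=0$ we use $\e/\ell$ times the minimum positive distance. This suffices because a nonzero optimum is at least that distance.
\end{proof}

\section{Stochastic $k$-Center in General Metrics}

We prove Theorem~\ref{thm:hard} from two known gap results. The first is the hardness of independent set in graphs of bounded degree. We write $\alpha(G)$ for the independence number.

\begin{lemma}[\cite{AFWZ}]\label{lm:is}
There is a constant $\Delta$ for which the following is NP-hard. Given a graph $G=(U,E)$ of maximum degree at most $\Delta$ and an integer $a$, distinguish $\alpha(G)\ge a$ (YES) from $\alpha(G)\le a/1000$ (NO).
\end{lemma}

\begin{lemma}[{\cite{Fei}, in the form of \cite[Proposition 3.2]{EFS}}]\label{lm:cov}
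For all constants $L>1$ and $0<\xi<1/e$, the following is NP-hard. Given a family $\mathcal S$ of subsets of a finite set $\Omega$ and an integer $t$, distinguish between these cases:
\begin{enumerate}
\item[] YES: some $t$ sets cover $\Omega$;
\item[] NO: for every $\beta\le L$, any $\beta t$ sets leave at least an $e^{-\beta}-\xi$ fraction of $\Omega$ uncovered.
\end{enumerate}
\end{lemma}

Set $L=1200\Delta$, $\xi=e^{-L}/2$ and $\gamma=10^{-7}/\Delta^2$. We apply both reductions to the same SAT formula, so the two instances are both YES or both NO. We may assume that $200\le a\le|U|\le(\Delta+1)a$, that $E\ne\emptyset$, and that every element lies in some set. In all other cases the answer can be found in polynomial time. In particular, $|U|\le2\Delta a$ and $|E|\le\Delta^2a$.

\topic{The construction.}
Call a pair $(u,i)\in U\times[3t]$ a \emph{slot}. We build a graph with edge lengths on the following points.
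\begin{enumerate}
\item There is a point $v_{u,i}$ for each slot, and a point $s_{u,S}$ for each $u\in U$ and $S\in\mathcal S$. These have probability $0$.
\item There is a point $x_{u,i,\omega}$ for each slot and each $\omega\in\Omega$, with probability $0.1/(3t|\Omega|a)$. It is joined to $v_{u,i}$ by an edge of length $1$, and to every $s_{u,S}$ with $\omega\in S$ by an edge of length $1+\gamma$.
\item There is a point $z_{e,i}$ for each $e=uw\in E$ and $i\in[3t]$, with probability $0.001/(3t|E|)$. It is joined to $v_{u,i}$ and $v_{w,i}$ by edges of length $1+2\gamma$.
\item There are $g=\lceil a/200\rceil\le a/100$ separate copies of the incidence graph of $(\Omega,\mathcal S)$, with edges of length $1$. Their elements have probability $1$ and their sets have probability $0$. We call these the \emph{floor copies}.
\end{enumerate}
The distance between two points is the minimum of $3$ and their shortest-path distance. The number of centers is
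\[
k=(3|U|-2a+g)\,t.
\]
This is an instance $\calP$ of the existential model. The $x$-points of one vertex $u$ have total mass $0.1/a$, and all $z$-points together have mass $0.001$.

\begin{lemma}\label{lm:yes}
In the YES case, some set $F$ of at most $k$ centers has $\K(\calP,F)\le1+0.102\gamma$.
\end{lemma}

\begin{proof}
Take an independent set $I$ of size $a$ and a cover of $\Omega$ by $t$ sets. Open all $v_{u,i}$ with $u\notin I$. For each $u\in I$, open the points $s_{u,S}$ of the cover. Also open the cover in each floor copy. This uses $3t(|U|-a)+ta+tg=k$ centers.

Every point of positive probability is within distance $1$ of a center, with two exceptions. The $x$-points of $I$ are within $1+\gamma$ and have mass $0.1$. The $z$-points are within $1+2\gamma$, because $I$ is independent, and have mass $0.001$. So the expected maximum is at most $1+0.1\gamma+0.002\gamma$.
\end{proof}

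\begin{lemma}\label{lm:no}
In the NO case, every set $F$ of at most $k$ centers has $\K(\calP,F)\ge2(1+0.113\gamma)$.
\end{lemma}

\begin{proof}
Some floor copy contains at most $k/g\le3|U|t/g\le Lt$ centers. Replace each of its centers that is an element by a set containing that element. Since $\xi<e^{-L}$, the resulting sets miss an element. This element is always present, and its distance to $F$ is at least $2$. So $\K(P,F)\ge2$ for every realization.

Call a slot $(u,i)$ \emph{occupied} if $F$ contains $v_{u,i}$ or some $x_{u,i,\omega}$. Call it \emph{abandoned} if it is not occupied and $F$ contains no $z_{e,i}$ with $u\in e$. Let $b$ be the number of abandoned slots.

\emph{Case 1: $b\ge0.006at$.}
Any $j$ vertices of $G$ span at least $j-\alpha(G)$ edges. Summing over $i\in[3t]$, we find at least $b-3t\alpha(G)\ge0.003at$ points $z_{e,i}$ both of whose slots are abandoned. No center is within two edges of such a point, so its distance to $F$ is $3$. These points have total mass at least
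\[
0.003at\cdot\frac{0.001}{3t\Delta^2a}=10\gamma.
\]
By \eqref{eq:mass}, $\K(\calP,F)\ge2+(1-e^{-10\gamma})\ge2+\gamma$.

\emph{Case 2: $b<0.006at$.}
Let $y_u$ be the fraction of the slots of $u$ that are not occupied. Let $\beta_ut$ be the number of centers of the form $s_{u,S}$, and let $Z$ be the number of centers at $z$-points. Each of the latter is adjacent to two slots, so $2Z\ge3t\sum_uy_u-b$. Counting centers gives
\[
3t\sum_u(1-y_u)+t\sum_u\beta_u+Z\le k .
\]
Combining the two inequalities, we obtain
\begin{equation}\label{eq:count}
\sum_u\Bigl(\frac32y_u-\beta_u\Bigr)\ge2a-g-0.003a\ge1.987a .
\end{equation}

Call $x_{u,i,\omega}$ \emph{exposed} if its slot is not occupied and $F$ contains no $s_{u,S}$ with $\omega\in S$. A path of length less than $2+2\gamma$ from $x_{u,i,\omega}$ ends at $v_{u,i}$, at an $x$-point of the same slot, or at some $s_{u,S}$ with $\omega\in S$. So an exposed point has distance at least $2+2\gamma$ from $F$.

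We claim that the fraction of exposed points among the $x$-points of $u$ is at least
\[
e^{-1/2}\Bigl(\frac32y_u-\beta_u\Bigr)-\xi .
\]
If $\beta_u>L$, this quantity is negative. Otherwise the fraction is at least $y_u(e^{-\beta_u}-\xi)$ by Lemma~\ref{lm:cov}. The claim then follows from $y_u\le1$ and the tangent bound $e^{-\beta}\ge e^{-1/2}(\frac32-\beta)$.

By \eqref{eq:count} and $\xi|U|\le0.005a$, the exposed points have total mass at least
\[
0.1\,(1.987e^{-1/2}-0.005)\ge0.12 .
\]
Hence $\K(\calP,F)\ge2+2\gamma(1-e^{-0.12})\ge2(1+0.113\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The ratio of the bounds in Lemmas~\ref{lm:no} and~\ref{lm:yes} exceeds $2+\gamma/50$. So $c=\gamma/50$ works in the existential model. For the locational model, fix an element of one floor copy, and let each node appear there whenever it would have been absent. That location is always occupied, so $\K(P,F)$ does not change.
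\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:disc}}\label{app:disc}

If $|X|=1$, take $V=X$. Otherwise let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest distances between distinct points of $X$. Start with $V=X$. For each $x\in X$ and each power of two $\lambda\in[\e\lambda_{\min},2\lambda_{\max}]$, add the points of the lattice $(\e\lambda/d)\mathbb Z^d$ that lie in $B(x,2\lambda)$. There are $N^{O(1)}$ pairs $(x,\lambda)$, and each adds $(d/\e)^{O(d)}$ points.

Given $o$, let $x$ be a nearest point of $X$, and put $\tau=\dist(o,x)$. If $\tau\ge\lambda_{\max}$, then $o'=x$ increases no distance. If $\tau\le\e\lambda_{\min}$, we again take $o'=x$. Every other location is at least $(1-\e)\lambda_{\min}$ from $o$, so its distance grows by a factor of at most $1+2\e$. In the remaining case, take the power of two $\lambda\in[\tau,2\tau)$, and round each coordinate of $o$ to the corresponding lattice. This moves $o$ by at most $\e\lambda/2\le\e\tau$, and every location is at least $\tau$ from $o$. \qed

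\section{Proof of Lemma~\ref{lm:dp}}\label{app:dp}

We run a dynamic program of logarithmic depth with geometrically rounded values, as in~\cite{Lam}. The tree has maximum degree $3$ and at most $S$ vertices. Each criterion is a sum of contributions of the leaves, and the contribution of a leaf is determined by its label.

\topic{Splitting the tree.}
A \emph{piece} is a single vertex, or a connected set of vertices with at most two edges leaving it. The whole tree is a piece. To split a piece with more than one vertex, remove its centroid. Each remaining component has at most half of the vertices, and at most one component has three leaving edges. From that component, also remove the median of the inner endpoints of these three edges. The removed vertices and the remaining components form at most seven pieces. The recursion has depth $O(\log S)$.

\topic{The tables.}
Let $\zeta=\beta/(C_0\log(2S))$, where $C_0$ is a large absolute constant. To \emph{round} a value, first raise it to at least $\beta/(4S)$, then raise it to the next power of $1+\zeta$, and replace it by $\infty$ if the result exceeds $12$. There are $O(\zeta^{-1}\log(S/\beta))$ rounded values.

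An entry in the table of a piece is indexed by three items: the labels at both ends of every leaving edge, the exact number of centers in the piece, and a vector of $b$ rounded values. A nonempty entry stores one labeling of the piece and its neighbors. This labeling agrees with the index and satisfies the constraints of all vertices in the piece. Its contributions to the criteria are at most the values in the vector.

For a single vertex, enumerate the labels of the vertex and its neighbors, test the constraint, and round the contributions. For a larger piece, enumerate one nonempty entry for each of its parts, and keep the combinations that agree on all shared edges. Add the numbers of centers, add the vectors, and round the sum. At the end, output the center sets stored in all entries of the whole tree that have at most $k$ centers.

\topic{Analysis.}
Follow the labeling of $F'$ through the recursion. By induction, every piece has a nonempty entry with the same boundary labels and the same number of centers, whose vector results from the contributions of $F'$ by the same additions and roundings. If $\Phi_i(F')\le10$, then the $i$-th value for the whole tree is at most
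\[
(1+\zeta)^{O(\log(2S))}\bigl(\Phi_i(F')+\beta/4\bigr)\le\Phi_i(F')+\beta<12,
\]
and no intermediate value in this coordinate is replaced by $\infty$. The set stored in this entry is the required $F$.

Every table has $S^{O(1)}(\beta^{-1}\log(2S))^{O(b)}$ entries, and we combine at most seven tables at a time. Since $(\log(2S))^{O(b)}\le(2b)^{O(b)}S$, the total time is $f(b,\beta)(SN)^{O(1)}$. \qed

\end{document}
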